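# Sharp Thresholds for Poisson Statistics in the Non-Homogeneous Hierarchical Anderson Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchical Anderson model of spectral dimension $d<\infty$ with independent potentials whose densities are bounded by $a_x\asymp(1+x)^\gamma$, $\gamma>-1$. We prove that the eigenvalue counts on the scale $1/\sum_x a_x$ are asymptotically Poisson, uniformly in the energy, if $\gamma<0$ or $d<4/(1+2\gamma)$. The previously known condition was $d<2/(2+\gamma)$. At energies typical for the density of states, $\gamma d<2$ is enough. For $\gamma>0$ both thresholds are sharp in this class of potentials: strictly above either one, and for exactly geometric decay of the hopping up to constants, we construct a potential for which the corresponding statement fails. The main tool is a Wegner estimate in terms of the $\ell^{4/3}$ norm of a vector, valid for all independent potentials with bounded densities.

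## 1. Introduction

A discrete random Schrödinger operator has the form $H=H_0+V$, with $H_0$ deterministic and $V$ diagonal with independent entries. For the lattice Laplacian, Minami [Mi] proved that the rescaled eigenvalues in the localized regime converge to a Poisson process, by comparing $H$ with a direct sum of independent blocks. Here $H_0$ is the hierarchical Laplacian
$$\Delta=\sum_{r\ge1}p_rE_r ,$$
where $E_r$ averages over blocks of $n^r$ sites.

For identically distributed potentials, Kritchevski [K] obtained Poisson statistics in spectral dimension $d<1$. Von Soosten and Warzel [SW] obtained them under a hypothesis on the renormalized single-site density. They verified it for $d<2$, for Gaussian potentials when $d<4$, and for potentials with a Cauchy component in every dimension.

Littin [L] considered potentials that are not identically distributed, with densities bounded by $a_x$. Let $B_k$ be the block of $n^k$ sites at the origin, $A_k=\sum_{x\in B_k}a_x$, and let $r_k$ be the scale at which blocks are decoupled. His condition is
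$$A_k\,|B_k|\sum_{s>r_k}p_s\to0. \tag{1.1}$$
For $a_x\asymp(1+x)^\gamma$ this gives $d<2/(2+\gamma)$.

In this article we replace (1.1) by
$$A_k\sum_{s>r_k}p_s\,n^{-s/2}\to0, \tag{1.2}$$
which is weaker by a factor of at least $|B_k|\,|B_{r_k}|^{1/2}$. We bound the total variation distance from the Poisson law with the same means, uniformly in the energy. A regularity condition is needed only to identify a limiting intensity. For power laws we obtain Poisson statistics in the following ranges.

| | every energy | typical energies |
|---|---|---|
| $-1<\gamma<0$ | all $d$ | all $d$ |
| $\gamma=0$ | $d<4$ | all $d$ |
| $\gamma>0$ | $d<4/(1+2\gamma)$ | $d<2/\gamma$ |

Both bounds in the last row are sharp. The counterexamples use $p_r\asymp n^{-2r/d}$ and a tuned bounded background potential, and they fail to be Poisson along a subsequence of volumes. We do not treat the two critical curves, nor the statement at every energy for $\gamma=0$, $d\ge4$.

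Section 2 describes the model. Section 3 proves the $\ell^{4/3}$ Wegner estimate, and Section 4 deduces Poisson statistics from it. Section 5 treats power laws and contains the counterexamples.

## 2. Model Description

Let $\mathbb X=\{0,1,2,\dots\}$ and $n\ge2$. The balls of radius $r$ are the sets $\{jn^r,\dots,(j+1)n^r-1\}$, and $B_k$ is the ball of radius $k$ containing $0$. Let $\operatorname{dist}(x,y)$ be the least radius of a ball containing $x$ and $y$. Put
$$\varphi_B=|B|^{-1/2}\mathbf 1_B,\qquad E_r=\sum_{B\text{ of radius }r}|\varphi_B\rangle\langle\varphi_B| .$$
Let $p_r\ge0$, $\sum_{r\ge1} p_r=1$ and $\lambda_r=p_1+\dots+p_r$. The Laplacian $\Delta$ has spectral dimension $d\in(0,\infty)$ if $1-\lambda_r=n^{-2r/d+o(r)}$.

We set $H=\Delta+V$, where the $V_x$ are independent with densities
$$\rho_x\le a_x<\infty .$$
For a ball $B$ of radius $r$, let $H_B=\sum_{s\le r}p_sE_s+V$ on $\ell^2(B)$, and write $H_k=H_{B_k}$. Put $A(\Lambda)=\sum_{x\in\Lambda}a_x$ and $A_k=A(B_k)$. If $e_i$ are the eigenvalues of $H_k$, the rescaled counting measure at $e$ and the density of states are
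$$\xi_k^e=\sum_i\delta\big(A_k(e_i-e)\big),\qquad \nu_k=n^{-k}\,\mathbb E\sum_i\delta(e_i).$$

**Definition 2.1.** For disjoint bounded intervals $\mathbf I=(I_1,\dots,I_q)$, let $\mathcal D_k(e,\mathbf I)$ be the total variation distance between $(\xi_k^e(I_i))_{i\le q}$ and a vector of independent Poisson variables with the same means. The model is *Poisson at every energy* if $\sup_e\mathcal D_k(e,\mathbf I)\to0$ for all $\mathbf I$. It is *Poisson at typical energies* if $\int\mathcal D_k(e,\mathbf I)\,\nu_k(de)\to0$ for all $\mathbf I$.

Constants $c,C>0$ may change from line to line. We write $X_k=O_P(t_k)$ if $X_k/t_k$ is tight.

### 2.1 The pure random case

When $\Delta=0$, the measure $\xi_k^e$ is a sum of independent one-point processes. The following standard bound then applies.

**Lemma 2.2.** Let $\mathbf Z_j$ be independent random vectors in $\mathbb N_0^q$ with coordinate sums $Z_j$. The total variation distance between $\sum_j\mathbf Z_j$ and independent Poisson variables with the same means is at most $C\sum_j\big(\mathbb EZ_j(Z_j-1)+(\mathbb EZ_j)^2\big)$.

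*Proof.* By subadditivity under convolution, it suffices to consider one vector, with means $m_i$. Take the signed measure with mass $m_i$ at the $i$-th unit vector and mass $1-\sum m_i$ at $0$. The law of $\mathbf Z$ differs from it by at most $C\,\mathbb E[Z;Z\ge2]\le C\,\mathbb EZ(Z-1)$. The same holds for the Poisson vector, whose second factorial moment is $(\mathbb EZ)^2$. ∎

To use whole blocks instead of sites, put
$$h_{k,r}=\sum_{B\subset B_k\text{ of radius }r}\big(A(B)/A_k\big)^2 .$$

**Definition 2.3.** Hypothesis (H) holds with the sequence $r_k\le k$ if $h_{k,r_k}\to0$.

This is equivalent to Hypothesis (H) of [L], since $h_{k,r}$ lies between $\max_BA(B)/A_k$ and its square.

## 3. Averaged Spectral Measures

In this section $\Lambda$ is a finite set of sites, $K$ is a deterministic matrix on $\mathbb C^\Lambda$, and $\operatorname{Im}K=(K-K^*)/2i$.

### 3.1 Preliminaries

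Let $K$ be Hermitian and let $Z$ be the number of eigenvalues of $K+V$ in an interval $J$. The Wegner and Minami estimates [W, Mi, CGK] state that
$$\mathbb EZ\le A(\Lambda)|J|,\qquad \mathbb EZ(Z-1)\le\pi^2A(\Lambda)^2|J|^2. \tag{3.1}$$
Their proofs integrate over one or two of the $V_x$, and do not use identical distribution. The bounds also hold for the compression of $K+V$ to the orthogonal complement of a vector $\varphi$: add $t|\varphi\rangle\langle\varphi|$, let $t\to\infty$, and apply Fatou's lemma.

The next lemma combines Krein's exponential representation with spectral averaging (see [S]). The idea that such a disintegration preserves analyticity goes back to Aleksandrov [A].

**Lemma 3.1.** Let $\rho\le a$ be a probability density. There are a holomorphic map $b:\mathbb C^+\to\mathbb C^+$ and probability measures $\sigma_y$, weakly continuous in $y\in\overline{\mathbb C^-}$, such that
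$$\int\frac{\sigma_y(dv)}{v-z}=\frac1{y-b(z)}\quad(z\in\mathbb C^+),\qquad \rho(v)\,dv=a\int_0^{1/a}\sigma_y(dv)\,dy .$$
If $\operatorname{Im}y=-t<0$, then $\sigma_y$ has a density bounded by $1/(\pi t)$.

*Proof.* The function $m(z)=\int\rho(v)(v-z)^{-1}dv$ satisfies $0<\operatorname{Im}m<\pi a$. Hence $b=a^{-1}(1-e^{m/a})^{-1}$ maps $\mathbb C^+$ into itself, and $b(it)/(it)\to1$ as $t\to\infty$. It follows that $1/(y-b)$ is the Stieltjes transform of a probability measure. It is continuous in $y$ and bounded by $1/|\operatorname{Im}y|$. Finally,
$$a\int_0^{1/a}\frac{dy}{y-b}=a\log\Big(1-\frac1{ab}\Big)=m. \qquad ∎$$

Let $b_x,\sigma^x_y$ correspond to $\rho_x$ and $a_x$. For $\operatorname{Im}K<0$, define
$$G(y)=\int(K+v)^{-1}\prod_x\sigma^x_{y_x}(dv_x),\qquad u_\varphi(y)=\operatorname{Im}\langle\varphi,G(y)\varphi\rangle\ge0 ,$$
where $v$ denotes the diagonal matrix with entries $v_x$.

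**Lemma 3.2.** For $y\in\mathbb R^\Lambda$ and $w\in(0,\infty)^\Lambda$,
$$\int_{\mathbb R}u_\varphi(y+sw)\,ds\le\pi\sum_x|\varphi_x|^2/w_x .$$

*Proof.* The matrix $R=(K+v)^{-1}$ is uniformly bounded and continuous in $v$. By Schur's formula, as a function of $v_x$ it equals $P+Q/(v_x-z)$, where the matrices $P,Q$ and the point $z\in\mathbb C^+$ do not depend on $v_x$. Integration against $\sigma^x_{y_x}$ gives
$$P+Q/(y_x-b_x(z)). \tag{3.2}$$
Thus $G$ is bounded and continuous on $(\overline{\mathbb C^-})^\Lambda$, and holomorphic in the interior. The Poisson formula for $f(s)=\langle\varphi,G(y-sw)\varphi\rangle$ gives
$$\int\operatorname{Im}f(s)\,ds=\pi\lim_{t\to\infty}t\operatorname{Im}f(it).$$

We estimate the entries of $G(y-itw)$ by (3.2). Row $x$ of $P$ vanishes, $Q_{xx}=1$, and the denominator has modulus at least $tw_x$. Hence $t|G_{xx}|\le1/w_x$.

For $x'\ne x$ we have $Q_{xx'}=-\sum_{x''\ne x}K_{xx''}R^{(x)}_{x''x'}$, where $R^{(x)}$ is the resolvent with $x$ deleted. The resolvent equation gives $\|R^{(x)}\delta_{x'}\|\le C_K/(1+|v_{x'}|)$. Therefore
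$$t|G_{xx'}|\le \frac{C_K}{w_x}\int\frac{\sigma^{x'}_{y_{x'}-itw_{x'}}(dv)}{1+|v|}\longrightarrow0,$$
because the density of this probability measure is at most $1/(\pi tw_{x'})$. ∎

### 3.2 Main estimates

Put
$$[\varphi]=\Big(\sum_x(a_x|\varphi_x|^2)^{2/3}\Big)^{3/2}.$$
This is the square of a weighted $\ell^{4/3}$ norm.

**Theorem 3.3.** There is an absolute constant $C$ such that, whenever $\operatorname{Im}K<0$,
$$\mathbb E\operatorname{Im}\langle\varphi,(K+V)^{-1}\varphi\rangle\le C[\varphi].$$

For a flat unit vector and $a_x=a$, the right side is $Ca|\Lambda|^{1/2}$. This is the order of Rogozin's bound [R] for the density of a mean of independent variables. Site-by-site spectral averaging gives only $Ca|\Lambda|$.

*Proof.* **Step 1: smooth parameters.** Let $Y_x$ be independent, with compactly supported $C^1$ densities $q_x$ and finite Fisher informations $\mathcal I_x=\int (q_x')^2/q_x$. Put $q=\prod q_x$. On each line in direction $w$,
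$$\sup_sq(y+sw)\le\tfrac12\int|\partial_wq(y+sw)|\,ds .$$
Apply Lemma 3.2 on each line and integrate over the lines. The scores $q_x'(Y_x)/q_x(Y_x)$ are independent and centered, so
$$\mathbb Eu_\varphi(Y)\le\frac\pi2\|\partial_wq\|_1\sum_x\frac{|\varphi_x|^2}{w_x}\le\frac\pi2\Big(\sum_xw_x^2\mathcal I_x\Big)^{1/2}\sum_x\frac{|\varphi_x|^2}{w_x}.$$
Choose $w_x=(|\varphi_x|^2/\mathcal I_x)^{1/3}$, letting $w_x\downarrow0$ where $\varphi_x=0$. Then
$$\mathbb Eu_\varphi(Y)\le\frac\pi2\Big(\sum_x|\varphi_x|^{4/3}\mathcal I_x^{1/3}\Big)^{3/2}. \tag{3.3}$$

**Step 2: the uniform law as a mixture.** Let $\chi(t)=\cos(\pi t/2)\mathbf 1_{|t|\le1}$, and let $\chi_j(y)=\chi(\log\frac y{1-y}-j)$ for $y\in(0,1)$, $j\in\mathbb Z$. Then
$$\sum_j\chi_j^2=1,\qquad \int\chi_j^2\asymp e^{-|j|},\qquad\int(\chi_j')^2\asymp e^{|j|}.$$
Independently for each $x$, sample $Y_x$ uniformly in $(0,1/a_x)$. Given $Y_x$, sample independently $V_x$ with law $\sigma^x_{Y_x}$ and a label $J_x$ with probabilities $\chi_j(a_xY_x)^2$. By Lemma 3.1, $V_x$ has density $\rho_x$. Moreover $\mathbb P(J_x=j)\le Ce^{-|j|}$. Given the labels, the $Y_x$ satisfy the assumptions of Step 1 with $\mathcal I_x\le Ca_x^2e^{2|J_x|}$.

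**Step 3: large labels.** Normalize $\varphi$ so that the numbers $t_x=(a_x|\varphi_x|^2)^{2/3}$ sum to one. Call $x$ good if $t_xe^{|J_x|}\le1$ and bad otherwise, and split $\varphi=\varphi'+\varphi''$ accordingly. Since $\operatorname{Im}R\ge0$ for $R=(K+V)^{-1}$, we may bound the two parts separately.

By (3.3), conditionally on the labels, the good part contributes at most $C\,\mathbb ES^{3/2}$, where $S=\sum_{x\text{ good}}t_xe^{2|J_x|/3}$. We have $\mathbb ES\le C$ and
$$\operatorname{Var}S\le\sum_xt_x^2\,\mathbb E\big[e^{4|J_x|/3};x\text{ good}\big]\le C\sum_xt_x^{5/3}\le C .$$
So this contribution is bounded.

Let $N_x$ be the number of bad sites other than $x$. Then $\mathbb EN_x\le C\sum_y t_y=C$, and $N_x$ does not depend on the variables at $x$. By Cauchy–Schwarz and integration over $V_x$,
$$\mathbb E\operatorname{Im}\langle\varphi'',R\varphi''\rangle\le\sum_x|\varphi_x|^2\,\mathbb E[(1+N_x)\operatorname{Im}R_{xx}]\le C\sum_xa_x|\varphi_x|^2=C\sum_xt_x^{3/2}\le C. \qquad ∎$$

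**Corollary 3.4.** If $\operatorname{Im}K<0$ or $K$ is Hermitian, then for all $t>0$,
$$\mathbb P\big(|\langle\varphi,(K+V)^{-1}\varphi\rangle|\ge t\big)\le C[\varphi]/t .$$

*Proof.* Suppose $\operatorname{Im}K<0$, and call the matrix element $g$. Replacing $K$ by $K-it^{-1}|\varphi\rangle\langle\varphi|$ turns $g$ into $(g^{-1}-i/t)^{-1}$. When $|g|\ge t$, this has imaginary part at least $t/4$. Now apply Theorem 3.3. In the Hermitian case $K+V$ is almost surely invertible, and we pass to the limit from $K-i\eta$. ∎

## 4. Poisson Statistics

**Theorem 4.1.** Let $I_1,\dots,I_q$ be disjoint intervals contained in an interval of length $L$. For $0\le r\le k$,
$$\sup_e\mathcal D_k(e,\mathbf I)\le CL^2h_{k,r}+Cq\,A_k\sum_{s=r+1}^kp_sn^{-s/2},$$
$$\int\mathcal D_k(e,\mathbf I)\,\nu_k(de)\le CL^2h_{k,r}+Cq\,A_k\sum_{s=r+1}^kp_sn^{-s}.$$

*Proof.* Let $H_{k,r}=\bigoplus H_B$, over the balls $B\subset B_k$ of radius $r$, and let $\tilde\xi$ be its rescaled counting measure. By (3.1) and Lemma 2.2, the counts $\tilde\xi(I_i)$ are within $CL^2h_{k,r}$ of independent Poisson variables with the same means.

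Let $\mathcal N(\cdot,E)$ count eigenvalues below $E$, and put
$$S(E)=\mathcal N(H_{k,r},E)-\mathcal N(H_k,E)\ge0 .$$
Almost surely, $|\xi_k^e(I_i)-\tilde\xi(I_i)|$ is at most the sum of the values of $S$ at the endpoints of $e+I_i/A_k$. This controls both the probability that the counts differ and the difference of their means. Hence
$$\mathcal D_k(e,\mathbf I)\le CL^2h_{k,r}+2\sum_{t\text{ endpoint}}\mathbb ES(e+t/A_k). \tag{4.1}$$

Add the terms $p_s|\varphi_B\rangle\langle\varphi_B|$ in increasing order of the radius $s$. By interlacing, $S=\sum_BS_B$ with $S_B\in\{0,1\}$. The determinant formula for rank-one perturbations shows that, almost surely, $S_B(E)=1$ exactly when $1+p_sg_B<0$, where
$$g_B=\langle\varphi_B,(H_B-p_s|\varphi_B\rangle\langle\varphi_B|-E)^{-1}\varphi_B\rangle .$$
Hölder's inequality gives
$$[\varphi_B]\le n^{-s/2}A(B). \tag{4.2}$$
So $\mathbb ES_B(E)\le Cp_sn^{-s/2}A(B)$ by Corollary 3.4. Summing over $B$ proves the first bound.

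For the second bound, note that
$$\int S(E)\,dE=\operatorname{Tr}(H_k-H_{k,r})=\sum_{s=r+1}^kp_sn^{k-s}.$$
By (3.1), $\nu_k$ has density at most $A_kn^{-k}$. It remains to integrate (4.1). ∎

**Theorem 4.2.** Assume Hypothesis (H).

(a) If (1.2) holds, the model is Poisson at every energy. Suppose in addition that, for some $e$ and all $z\in\mathbb C^+$,
$$\lim_{k\to\infty}\frac1{A_k}\sum_{x\in B_k}\mathbb E\operatorname{Im}\langle\delta_x,(H-e-z/A_k)^{-1}\delta_x\rangle=\pi\eta(e). \tag{4.3}$$
Then $\xi_k^e$ converges in distribution to a Poisson process of intensity $\eta(e)$.

(b) If $A_k\sum_{s>r_k}p_sn^{-s}\to0$, the model is Poisson at typical energies.

*Proof.* Only the assertion involving (4.3) is not immediate from Theorem 4.1. Put $z_k=e+z/A_k$, $\varphi_s=\varphi_{B_s}$, $R=(H_k-z_k)^{-1}$ and $g=\langle\varphi_k,R\varphi_k\rangle$. Schur's formula gives
$$\mathbf 1_{B_k}(H-z_k)^{-1}\mathbf 1_{B_k}=R-\frac{\Sigma}{1+\Sigma g}R|\varphi_k\rangle\langle\varphi_k|R, \tag{4.4}$$
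$$\Sigma=\sum_{s>k}p_sn^{k-s}-\langle b,(H^{\rm out}-z_k)^{-1}b\rangle,\qquad b=\sum_{s>k}p_sn^{(k-s)/2}\mathbf 1_{B_k^c}\varphi_s .$$
Here $H^{\rm out}$ is the compression of $H$ to $\ell^2(B_k^c)$. Corollary 3.4 extends to it by strong resolvent convergence of finite truncations.

Let $\varepsilon_k$ be the supremum of the expression in (1.2) over indices at least $k$. By (H), $r_s<s$ for large $s$. So for large $k$ we have $A_sp_sn^{-s/2}\le\varepsilon_k$ for all $s\ge k$. By (4.2), the triangle inequality and $A_k\le A_s$,
$$[\varphi_k]\sum_{s>k}p_sn^{k-s}\le\varepsilon_k,\qquad [b]^{1/2}[\varphi_k]^{1/2}\le\sum_{s>k}A_sp_sn^{-s/2}\,n^{(k-s)/4}\le C\varepsilon_k .$$
Corollary 3.4 now shows that $\Sigma g\to0$ in probability.

The last term of (4.4) has rank one and norm at most $2/\operatorname{Im}z_k$. Also $|\langle\varphi_k,R^2\varphi_k\rangle|\le|g|/\operatorname{Im}z_k$. Its trace, divided by $A_k$, is therefore bounded by
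$$\frac1{\operatorname{Im}z}\min\Big\{2,\frac{|\Sigma g|}{|1+\Sigma g|}\Big\},$$
which tends to zero in mean. Thus (4.3) implies $\int\operatorname{Im}(t-z)^{-1}\,\mathbb E\xi_k^e(dt)\to\pi\eta(e)$. The measures $\mathbb E\xi_k^e$ have densities at most one, and the Poisson kernels span a dense subspace of $L^1$. Hence $\mathbb E\xi_k^e(I)\to\eta(e)|I|$ for every bounded interval $I$, which completes the proof. ∎

We add two comments on the assumptions.

- Condition (4.3) is the form in which regularity enters the last step of the proof in [L], although it is stated there for the limiting density. For identically distributed potentials it is the condition of [K], and holds at every Lebesgue point of the density of states. We keep the form (4.3) because the limiting density normalized by $A_k$ vanishes identically when $A_k/|B_k|\to\infty$.
- Let $a_x=a$ and let $B$ have radius $r$. Corollary 3.4, applied after adding a real multiple of $|\varphi_B\rangle\langle\varphi_B|$, shows that $\langle\varphi_B,(H_B-E)^{-1}\varphi_B\rangle^{-1}$ has density at most $Can^{r/2}$. This verifies Assumption 1.1 of [SW] for every bounded density when $d<4$.

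## 5. The Hierarchical Anderson Model with Power-Law Disorder

Assume now that $a_x\asymp(1+x)^\gamma$ with $\gamma>-1$, and that $\Delta$ has spectral dimension $d\in(0,\infty)$. Constants may depend on the model.

**Theorem 5.1.** The model is Poisson at every energy if $\gamma<0$, or if $\gamma\ge0$ and $d<4/(1+2\gamma)$. It is Poisson at typical energies if $\gamma d<2$.

**Theorem 5.2.** Let $\gamma>0$ and $p_r\asymp n^{-2r/d}$. Put $\epsilon_x=n^{-\gamma\operatorname{dist}(0,x)}$ and $a_x=1/\epsilon_x$. Consider potentials $V_x=u_x+\epsilon_x\omega_x$, where $u$ is bounded and deterministic, and the $\omega_x$ are independent, each standard Gaussian or standard Cauchy.

(a) If $d>4/(1+2\gamma)$, there are such a potential and a bounded interval $I$ with $\limsup_k\mathcal D_k(0,I)>0$.

(b) If $d>2/\gamma$, there are such a potential and a bounded interval $I$ with $\limsup_k\int\mathcal D_k(e,I)\,\nu_k(de)>0$.

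These potentials have smooth, strictly positive densities with $\|\rho_x\|_\infty\asymp(1+x)^\gamma$.

### 5.1 Proof of Theorem 5.1

Take $r_k=\lfloor\vartheta k\rfloor$ with $\vartheta<1$ close to one. Then $A_k\asymp n^{(1+\gamma)k}$ and
$$\max_BA(B)/A_k\le Cn^{-(k-r_k)\min(1,1+\gamma)},$$
so (H) holds. The expressions in parts (a) and (b) of Theorem 4.2 are bounded respectively by
$$n^{k(1+\gamma-\vartheta(1/2+2/d)+o(1))}\qquad\text{and}\qquad n^{k(1+\gamma-\vartheta(1+2/d)+o(1))}.$$
This proves everything except the statement at every energy for $\gamma<0$.

For that case we use fractional moments, following [AM]. Choose $t<1$ and $\vartheta<1$ with $\vartheta t(1+2/d)>1$. If $\operatorname{dist}(x,y)=r\ge1$, then $\Delta_{xy}\le n^{-r}(1-\lambda_{r-1})$. Hence $S_t=\sup_x\sum_{y\ne x}\Delta_{xy}^t$ is finite.

Suppose first that all densities are bounded by a small number $a$. Let $H'$ be the operator in the definition of $g_B$. For $\Lambda\subset B$, put $G_\Lambda=(H'|_\Lambda-E)^{-1}$ and $\psi_\Lambda=G_\Lambda\mathbf 1_\Lambda$. Then
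$$\psi_\Lambda(x)=G_\Lambda(x,x)\Big(1-\sum_{y\in\Lambda\setminus x}H'_{xy}\psi_{\Lambda\setminus x}(y)\Big).$$
The bracket does not depend on $V_x$, and the average of $|G_\Lambda(x,x)|^t$ over $V_x$ is at most $C_ta^t$. If $C_ta^t(1+S_t)\le1$, induction on $|\Lambda|$ gives $\mathbb E|\psi_\Lambda(x)|^t\le1$. Thus $\mathbb E|g_B|^t\le|B|^{1-t}$, and
$$\sup_E\mathbb P(S(E)\neq0)\le n^k\sum_{s>r_k}(p_sn^{-s})^t\to0 .$$

In general only finitely many $a_x$ exceed $a$. The laws at those sites are absolutely continuous with respect to a wide Cauchy law, so the left side still tends to zero. The counts $\xi_k^e(I_i)$ and $\tilde\xi(I_i)$ therefore agree with probability tending to one, uniformly in $e$. Their second moments are bounded by (3.1), so their means differ by $o(1)$. Lemma 2.2 applied to $\tilde\xi$ finishes the proof. ∎

### 5.2 Proof of Theorem 5.2

We place one extended state among many localized levels and tune the strength of their coupling. The resulting mechanism is that of the Šeba spectra in [BGS, ASW]. We detect it through the variance of the eigenvalue count.

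We use two known tools (see [Mo, SW]). The first is a recursion. Put $W_B(z)=\langle\varphi_B,(H_B-z)^{-1}\varphi_B\rangle^{-1}$. If $B$ has radius $r+1$ and sub-balls $B^1,\dots,B^n$ of radius $r$, then
$$W_{\{x\}}=V_x-z,\qquad W_B=p_{r+1}+\operatorname{hm}(W_{B^1},\dots,W_{B^n}), \tag{5.1}$$
where $\operatorname{hm}$ is the harmonic mean.

The second is Cauchy averaging. Let $\Phi$ be a rational function of the Cauchy variables $\omega_x$ which maps the product of lower half-planes into $\mathbb C^+$ or into $\mathbb C^-$. Let $\hat\Phi$ be its value at $\omega_x=-i$. The Poisson formula gives $\mathbb Ef(\Phi)=f(\hat\Phi)$ for bounded holomorphic $f$ continuous up to the boundary. If $\Phi$ is real on real arguments, it is therefore Cauchy distributed, with center $\operatorname{Re}\hat\Phi$ and scale $|\operatorname{Im}\hat\Phi|$. In all cases, the real part of $f(w)=w/(w\pm it)$ gives
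$$\mathbb P(|\Phi|\ge t)\le2|\hat\Phi|/t. \tag{5.2}$$

**Step 1: the potential at scale $k$.** Put $N=n^k$ and $\epsilon=N^{-\gamma}$, so that $A_k\asymp N/\epsilon$. Choose $\beta\in[0,1/2)$ with $\gamma+\beta>2/d$, taking $\beta=0$ in case (b). If $\beta=0$, let $m=2$. Otherwise fix $m\ge3$ so large that $\theta=N^{-\beta/(2m-4)}$ satisfies $k\epsilon=o(\theta)$.

Take two balls $D_1,D_2$ of radius $k-2$ inside one ball of radius $k-1$ in $B_k\setminus B_{k-1}$. On $O=B_k\setminus(D_1\cup D_2)$, let $u_x=2$ and let $\omega_x$ be Cauchy.

Call the balls of radius $m$ in $D_1\cup D_2$ *cells*. In a cell $Q$, let $Q_1\subset\dots\subset Q_m=Q$ be the balls of radii $1,\dots,m$ containing its first site. The potential on $Q$ is defined as follows.

- On $Q_1$, let $u_x=0$ and let $\omega_x$ be Cauchy.
- On $Q_{s+1}\setminus Q_s$, let $u_x=\theta_s-\lambda_s$ and let $\omega_x$ be Gaussian. Here $\theta_s=\theta$ for $s\le m-2$, and $\theta_{m-1}=u$.

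The parameter $u$ will be chosen near the solution $u_*\in(-(n-1)p_{m-1},0)$ of
$$\frac{np_{m-1}u_*}{u_*+(n-1)p_{m-1}}=-(1-\lambda_{m-1}).$$
Define
$$\kappa=N^{-\beta}\frac{nu_*^2}{(u_*+(n-1)p_{m-1})^2}\prod_{s=1}^{m-2}\frac{n}{(n-1)^2p_s^2},\qquad\Gamma=\kappa\epsilon,$$
$$\mu_r=\lambda_{k-2}-\lambda_r,\qquad\sigma_r=k^3\epsilon n^{-r/2},\qquad\tau_r=\sigma_r+\Gamma .$$
Since $\mu_r\asymp n^{-2r/d}$ for $r<k-2$, the choice of $\beta$ gives some $\delta>0$ such that, for large $k$,
$$\tau_r/\mu_r\le N^{-\delta}\qquad(m\le r<k-2). \tag{5.3}$$
For a ball $B\subset D_1\cup D_2$ of radius $r\ge m$, put $X_B=W_B+\mu_r$.

**Step 2: one cell.** Suppose that all Gaussian variables are bounded by $k$, and let $|z|\le2\Gamma$. Let $U_s$ be the harmonic mean of $W_B(z)$ over the $n-1$ balls of radius $s$ in $Q_{s+1}\setminus Q_s$. The values of $W$ on their proper sub-balls stay away from zero. So (5.1) gives $U_s=\theta_s+O(k\epsilon)$ and $U_s'=-1+o(1)$. Furthermore,
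$$W_{Q_1}=p_1+h,\qquad W_{Q_{s+1}}=p_{s+1}+\frac{nU_sW_{Q_s}}{U_s+(n-1)W_{Q_s}},$$
where $h=\operatorname{hm}(V_x-z:x\in Q_1)$.

Regard $X_Q=X_Q(h,z)$ as a function of independent arguments. It is a Möbius function of $h$, and for real arguments it is decreasing in $z$. For $|h|\le c$ and $u$ near $u_*$, all the denominators above stay away from zero. The derivative of the fraction with respect to $W_{Q_s}$ is $nU_s^2/(U_s+(n-1)W_{Q_s})^2$. For $h=O(\epsilon)$ and $u\to u_*$, the chain rule therefore gives
$$\partial_hX_Q=\kappa(1+o(1)),\qquad\partial_zX_Q=-\alpha_0+o(1), \tag{5.4}$$
with a constant $\alpha_0>0$.

The value $X_Q^0=X_Q(0,0)$ is within $O(k\epsilon)$ of its value with the Gaussian variables set to zero. The latter converges, uniformly near $u_*$, to a strictly increasing function of $u$ that vanishes at $u_*$.

**Step 3: tuning.** Let $X_B^0$ be obtained from the $X_Q^0$ by (5.1). It depends only on the Gaussian variables. We claim that for a suitable $u=u_k\to u_*$, the event
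$$\mathcal G=\{\text{all Gaussian }|\omega_x|\le k,\ \ |X_B^0|\le\sigma_r\text{ for all }B\text{ of radius }r\in[m,k-2]\}$$
has probability tending to one.

Write the recursion as $X_B=\frac1n\sum_jX_{B^j}+\mathcal R_r(X_{B^1},\dots,X_{B^n})$. On $[-\sigma_r,\sigma_r]^n$ we have $|\mathcal R_r|\le C\sigma_r^2/\mu_r\le CN^{-\delta}\sigma_r$. Define modified variables $\tilde X_B$ by projecting the Gaussian variables onto $[-k,k]$, and the arguments of $\mathcal R_r$ onto $[-\sigma_r,\sigma_r]$.

The mean of $\tilde X_{D_1}$ is continuous in $u$ and within $o(1)$ of the increasing function from Step 2. Choose $u_k\to u_*$ so that this mean vanishes. At radius $r$ we then have
$$|\mathbb E\tilde X_B|\le CN^{-\delta}\sum_{s\ge r}\sigma_s=o(\sigma_r).$$
The variable $\tilde X_B$ is the average of $n^{r-m}$ independent cell values of range $O(k\epsilon)$, plus, for each $m\le s<r$, the average of $n^{r-s-1}$ independent terms $\mathcal R_s$. Apply Hoeffding's inequality to each average. Outside an event of total probability at most $CkNe^{-2k^2}$, all balls satisfy
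$$|\tilde X_B-\mathbb E\tilde X_B|\le Ck^2\epsilon n^{-r/2}+Ck^2N^{-\delta}\sigma_r=o(\sigma_r).$$
If also all Gaussian variables are bounded by $k$, no projection is active and $\tilde X_B=X_B^0$. This proves the claim.

On $\mathcal G$, uniformly in $B$ and in $|z|\le2\Gamma$ with $\operatorname{Im}z\ge0$,
$$\hat X_B(z)=X_B^0-i\Gamma-\alpha z+o(\Gamma),\qquad\alpha=\alpha_0+\lim_k\kappa . \tag{5.5}$$
For cells this is (5.4) with $h=-i\epsilon-z$. It passes to larger balls by the identity
$$\operatorname{hm}(w)-\operatorname{hm}(w')=\frac1n\sum_j\frac{\operatorname{hm}(w)\operatorname{hm}(w')}{w_jw_j'}(w_j-w_j').$$
Indeed, the fractions are $1+O(N^{-\delta})$ by (5.3), and there are fewer than $k$ levels.

**Step 4: independent blocks.** Fix a large $M=2n^\ell$ and put $R=k-2-\ell$. Let $\Lambda_1,\dots,\Lambda_M$ be the balls of radius $R$ in $D_1\cup D_2$. From now on, constants do not depend on $M$. Limits are taken as $k\to\infty$ with $M$ fixed, uniformly in $|e|\le\Gamma$. Put
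$$F_j(t)=-\frac{X_{\Lambda_j}(e+t/A_k)}{M\Gamma}.$$
These functions are independent and identically distributed. Schur's formula gives
$$F_j(t)=c'+c''t+\sum_i\frac{w_i}{t_i-t},\qquad c'\in\mathbb R,\quad c'',w_i\ge0, \tag{5.6}$$
where the $t_i$ are the rescaled eigenvalues of the compression of $H_{\Lambda_j}$ to $\varphi_{\Lambda_j}^\perp$. Let $\Pi_j$ be their counting measure. By (3.1),
$$\mathbb E\Pi_j(J)\le C|J|/M,\qquad\mathbb E\Pi_j(J)(\Pi_j(J)-1)\le C|J|^2/M^2. \tag{5.7}$$
Since $\beta<1/2$, both $\sigma_R$ and $1/A_k$ are $o(\Gamma)$. So (5.5) gives, on $\mathcal G$ and for bounded $t\in\overline{\mathbb C^+}$,
$$\hat F_j(t)=\big(i+\alpha e/\Gamma+o(1)\big)/M. \tag{5.8}$$

**Lemma 5.3.** There are $c_1,R_0>0$ with the following property. For all large $M$, every fixed $t_0\in\mathbb R$ and all large $k$, with probability at least $c_1/M$ there is a point $t_i$ of $\Pi_1$ with $|t_i-t_0|<R_0$ and $w_i\ge c_1$.

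*Proof.* Condition on Gaussian variables in $\mathcal G$, and evaluate all functions at $E=e+t_0/A_k$. Put
$$Y_B=\frac d{dE}\frac1{X_B}\ge0,\qquad\zeta=\max(0.9,n^{-\delta/2}),\qquad\eta_r=\frac{\zeta^{R-r}}M,\qquad v_r=\frac{\eta_r}{\tau_r}.$$
We prove by induction that, for $B$ of radius $r\in[m,R]$ and Borel sets $J\subset[-v_r,v_r]$,
$$\mathbb P\Big(1/X_B\in J,\ Y_B\ge\frac{c_rn^r}{\Gamma\epsilon}\Big)\ge c_r\Gamma|J|, \tag{5.9}$$
with $c_m\ge c$ and $c_{r+1}=c_r(1-C\sqrt{\eta_r})$.

*Cells.* By Step 2, $X_Q=X_*+\kappa'h/(1+\nu h)$, with $X_*=O(\tau_m)$, $\kappa'=\kappa(1+o(1))$ and $\nu=O(1)$. Thus $v=1/X_Q$ and $g=1/h=\frac1n\sum_{x\in Q_1}(V_x-E)^{-1}$ are related by
$$g=\frac{\kappa'v}{1-X_*v}-\nu .$$
For $|v|\le v_m$ and $M$ large, we have $|g|\le1/\epsilon$ and $dg/dv\asymp\kappa$.

With probability at least $c$, all sites of $Q_1$ except the first satisfy $\epsilon\le V_x-E\le2\epsilon$. Given their values, $g$ has density at least $c\epsilon$ on $[-1/\epsilon,1/\epsilon]$, and $dg/dE\ge c\epsilon^{-2}$. So $v$ has density at least $c\Gamma$ on $[-v_m,v_m]$. Since $X_Q$ decreases in $E$ at fixed $h$, we also have $Y_Q\ge c/(\kappa\epsilon^2)=c/(\Gamma\epsilon)$ there.

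*Inductive step.* Let $B$ have radius $r+1$. Put $1/T_j=1/X_{B^j}-1/\mu_r$ and $y=1/X_B-1/\mu_r$. Then (5.1) reads
$$y=\frac n{T_1+\dots+T_n}.$$
By (5.3) and (5.5), $|\hat T_j|\le C\tau_r$. So by (5.2), the event
$$\sum_{j\ne1}|T_j|\le\tau_r/\sqrt{\eta_r} \tag{5.10}$$
has probability at least $1-C\sqrt{\eta_r}$. Fix $T_2,\dots,T_n$ satisfying (5.10), and let $T$ be their sum. Then $1/T_1=y/(n-Ty)$.

Note that $\tau_r/\tau_{r+1}\le\sqrt n$ and $\eta_r\ge N^{-\delta/2}/M$. If $|1/X_B|\le v_{r+1}$, then $|y|\le C\eta_r/\tau_r$, and $|Ty|\le C\sqrt{\eta_r}\le1/4$ for large $M$. Consequently
$$\Big|\frac1{X_{B^1}}\Big|\le\frac{v_{r+1}+1/\mu_r}{n-1/4}+\frac1{\mu_r}\le\frac{0.81\,\eta_{r+1}+2N^{-\delta}}{\tau_r}\le v_r .$$
On this range, the injective map $1/X_B\mapsto1/X_{B^1}$ has derivative at least $(1-C\sqrt{\eta_r})/n$. Also
$$Y_B=\frac{n\sum_jY_{B^j}T_j^2}{(\sum_jT_j)^2}\ge(1-C\sqrt{\eta_r})\,nY_{B^1}.$$
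The induction hypothesis for $B^1$ therefore produces a subset of the event in (5.9) for $B$, of probability at least $c_{r+1}\Gamma|J|/n$. On this subset $|T_1|\ge c\tau_r/\eta_r>\sum_{j\ne1}|T_j|$. Hence the $n$ subsets obtained by singling out each $B^j$ are disjoint. Adding their probabilities proves (5.9).

*Conclusion.* Since $\sum_r\sqrt{\eta_r}\le C/\sqrt M$, we have $c_R\ge c$. Take $J=[-v_R,v_R]$ in (5.9). With probability at least $c/M$ we have $|X_{\Lambda_1}|\ge M\Gamma$ and
$$F_1'(t_0)=\frac{Y_{\Lambda_1}X_{\Lambda_1}^2}{M\Gamma A_k}\ge\frac{cMn^R}{\epsilon A_k}\ge c .$$
After removing the conditioning, $\mathbb P(F_1'(t_0)\ge c_0)\ge c_0/M$ for some $c_0>0$.

In (5.6), the linear term and the points with $|t_i-t_0|\ge R_0$ contribute at most $2\operatorname{Im}F_1(t_0+iR_0)/R_0$ to $F_1'(t_0)$. By (5.2) and (5.8), this exceeds $c_0/2$ with probability at most $C/(MR_0)+o(1)$. By (5.7), there is a point within distance $\varrho$ of $t_0$ with probability at most $C\varrho/M$. There are two points within distance $R_0$ with probability at most $CR_0^2/M^2$.

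Choose $R_0$ large, $\varrho$ small, and then $M$ large. With probability at least $c_0/(2M)$, a single point contributes at least $c_0/2$ to $F_1'(t_0)$, and its weight is at least $c_0\varrho^2/2$. ∎

**Step 5: the variance.** Let $I=(0,L)$ and define
$$\Pi=\sum_j\Pi_j(I),\qquad s(t)=\mathbf 1\Big\{\sum_jF_j(t)>0\Big\},\qquad Z=\Pi+s(L)-s(0).$$
We show that $L$ and $M$ can be fixed so that, for large $k$,
$$\operatorname{Var}Z\le\mathbb EZ-1. \tag{5.11}$$

Let $\Psi(y)$ be the probability that $y+\mathsf C>0$, where $\mathsf C$ is Cauchy with center $(1-1/M)\alpha e/\Gamma$ and scale $1-1/M$. Put $\Theta=\Psi(F_1(L))-\Psi(F_1(0))$. By (5.8) and independence, the conditional mean of $s(L)-s(0)$ given the variables in $\Lambda_1$ is $\Theta+o(1)$, uniformly. By (5.8) again, $\mathbb E[s(L)-s(0)]=o(1)$, and hence $\mathbb E\Theta=o(1)$. Together with (5.7), this gives
$$\operatorname{Cov}(\Pi,s(L)-s(0))=M\,\mathbb E[(\Pi_1(I)-1)\Theta]+o(1)\le-M\,\mathbb E[\Theta;\Pi_1(I)=0]+\frac{CL^2}M+o(1).$$
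When $\Pi_1(I)=0$, the function $F_1$ increases on $I$, so $\Theta\ge0$.

For $1\le l\le L/(2R_0)$, let $\mathcal E_l$ be the event that $\Pi_1$ has exactly one point in $(-L,L)$, and that this point lies in $(-2lR_0,-2(l-1)R_0)$ and has weight at least $c_1$. These events are disjoint. By Lemma 5.3 and (5.7), $\mathbb P(\mathcal E_l)\ge c_1/(2M)$ once $M\ge CL^2$.

On $\mathcal E_l$, formula (5.6) gives $F_1(L)-F_1(0)\ge c_1/(4lR_0)$. If also $|F_1(0)|\le1$, then $\Theta\ge c/l$. Since $\mathbb P(|F_1(0)|>1)\le C/M$, we obtain
$$M\,\mathbb E[\Theta;\Pi_1(I)=0]\ge c\log L-C .$$
Finally, $\operatorname{Var}\Pi\le\mathbb E\Pi+CL^2/M$ by (5.7), and $\operatorname{Var}(s(L)-s(0))\le1$. Therefore
$$\operatorname{Var}Z\le\mathbb EZ-c\log L+C+CL^2/M+o(1).$$
Choosing $L$ and then $M$ proves (5.11).

It follows that there is $c_*>0$ such that, for all large $k$ and all $|e|\le\Gamma$, the law of $Z$ is at total variation distance at least $2c_*$ from every Poisson law. Otherwise, since $\mathbb EZ^2$ is bounded, a subsequence would converge to a Poisson law, with convergence of the means. Fatou's lemma would then contradict (5.11).

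**Step 6: $Z$ counts the eigenvalues.** We show that $\mathbb P(\xi_k^e(I)\ne Z)\to0$.

Let $H_O$ be the compression of $H_k$ to $\ell^2(O)$. Since $u_x=2$ on $O$, we have $\|(\hat H_O-z)^{-1}\|\le1$ for $|z|\le1$. By (5.2),
$$\operatorname{Tr}(H_O-e-iL/A_k)^{-1}=O_P(N).$$
An eigenvalue of $H_O$ in $e+I/A_k$ would make the imaginary part at least $A_k/(2L)$. As $A_k/N\to\infty$, the probability of such an eigenvalue tends to zero.

Let $\mathcal U$ be the span of the $\varphi_{\Lambda_j}$, and let $\phi$ be the normalized indicator of $D_1\cup D_2$. The compression of $H_k$ to $\mathcal U^\perp$ is the direct sum of $H_O$ and the compressions counted by the $\Pi_j$. At $E=e+t/A_k$, with $t\in\{0,L\}$, the Schur complement of $H_k-E$ on $\mathcal U$ is
$$\operatorname{diag}(X_{\Lambda_j}(E))+\sum_{r=R+1}^{k-2}p_r(E_r-1)+\Sigma|\phi\rangle\langle\phi|. \tag{5.12}$$
Here
$$\Sigma=\frac{2p_{k-1}}n+\frac{2p_k}{n^2}-\langle b,(H_O-E)^{-1}b\rangle,\qquad b=\mathbf 1_O(p_{k-1}E_{k-1}+p_kE_k)\phi .$$
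By (5.2) the last term of $\Sigma$ is $O_P(p_k^2)$. So $\Sigma\ge cp_k$ with probability tending to one.

Without its diagonal term, (5.12) has one eigenvalue equal to $\Sigma$, and $M-2$ eigenvalues at most $-p_{k-2}$. It also has a simple zero eigenvalue, whose eigenvector has entries $\pm M^{-1/2}$. The diagonal term has norm $O_P(\Gamma)$, and $\Gamma=o(p_k)$. It moves the zero eigenvalue to
$$\frac1M\sum_jX_{\Lambda_j}(E)+O_P(\Gamma^2/p_k)=-\Gamma\Big(\sum_jF_j(t)+O_P(\Gamma/p_k)\Big).$$
By (5.8), $\sum_jF_j(t)$ is asymptotically Cauchy of scale one. So with probability tending to one, (5.12) has exactly $M-2+s(t)$ negative eigenvalues. The number of negative eigenvalues is additive under Schur complementation. Subtracting the counts at $t=L$ and $t=0$ gives $\xi_k^e(I)=Z$.

**Step 7: one potential for infinitely many scales.** Suppose that the laws on a ball $B_{k_j}$ have been fixed. For large $k$, use the potential of Step 1 on $B_k\setminus B_{k_j}$.

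Compared with Step 1, only the laws at a fixed finite set of sites in $O$ have changed. The new laws are absolutely continuous with respect to the old ones, which do not depend on $k$. Hence $\mathbb P(\xi_k^e(I)\ne Z)$ still tends to zero, uniformly in $|e|\le\Gamma$. The law of $Z$ is unchanged.

Choose $k=k_{j+1}$ so large that this probability is less than $c_*$, and continue. We obtain a potential with bounded background $u$ such that, for every $k$ in the sequence and every $|e|\le\Gamma$, the law of $\xi_k^e(I)$ is at distance at least $c_*$ from every Poisson law. Taking $e=0$ proves (a).

Comparison with the Poisson law of mean zero gives $\mathbb E\xi_k^e(I)\ge c_*$ for $|e|\le\Gamma$. Integrating over $|e|\le\Gamma/2$ yields
$$\nu_k([-\Gamma,\Gamma])\ge\frac{c_*\Gamma A_k}{LN}\ge cN^{-\beta}.$$
In case (b) we have $\beta=0$. Thus $\int\mathcal D_k(e,I)\,\nu_k(de)\ge cc_*$ along the sequence, which proves (b). ∎
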